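# Predictive information beyond the leading divergence

Claude

*Autonomous unpublished manuscript*

---

Bialek, Nemenman and Tishby proposed to measure the complexity of a data stream by the divergent part of its predictive information $I_N$, and found the leading divergence in several learning problems. We compute what follows the leading term when $N$ independent samples are drawn from a density $Q\propto e^\psi$, with $\psi$ a continuous centered Gaussian field on a compact space. For every such prior, with finitely or infinitely many parameters, $I_N$ is a mean log-determinant plus an explicit cubic term, up to an error $o(Nv_N^2)$. Here $v_N$ is the largest pointwise posterior variance in the linearized problem. For periodic priors that penalize $s>d/2$ derivatives in $d$ dimensions, the determinant alone is accurate to $o(1)$ if and only if $s>d$. For all these periodic priors we separate a power, a logarithm and a constant, and find the exact leading asymptotics of what remains. For the nonparametric example of Bialek et al., taken on the unit circle with stiffness $l$, the result in nats is

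$$I_N=\frac12\sqrt{\frac Nl}\;\mathbb E\!\int\!\sqrt Q\;-\;\frac12\ln\frac Nl\;+\;\frac{13}{576\,l}+o(1).$$

---

## 1 Introduction

Samples from an unknown distribution help us predict later samples because they teach us about the distribution. Bialek, Nemenman and Tishby (2001), whom we cite as BNT, used this fact to connect learning with complexity. They found that $N$ samples carry about $(K/2)\ln N$ nats of predictive information when there are $K$ parameters to learn. For a one dimensional density constrained only by a smoothness prior they found growth as $\sqrt N$. That calculation neglects fluctuations and uses two saddle point approximations, and they left other smoothness penalties and higher dimensions as a challenge.

BNT also argued that complexity should be identified with the divergent part of the predictive information. For regular parametric models this part is a single logarithm, and even the constant after it is known (Clarke and Barron 1990, 1994). A power law, however, can be followed by smaller powers and by logarithms, all of which belong to the divergent part. Even the exact leading coefficient therefore does not settle the complexity of a nonparametric model. The general bounds of Haussler and Opper (1997) leave that coefficient undetermined as well.

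We study densities whose logarithm is, up to normalization, a continuous centered Gaussian field on a compact space. Our first result is that *one expansion covers the finite and infinite dimensional models of this kind*. It consists of a determinant, which extends the Clarke–Barron formula, and a nonnegative cubic correction (Theorem 1).

We then evaluate both terms for periodic smoothness priors of every order $s>d/2$ in every dimension $d$ (Theorem 2). We find that *the determinant formula holds with vanishing error exactly when $s>d$*. The example of BNT, $s=d=1$, lies on the boundary. For $d=1$, $s\ge1$ and for $d=2$, $s>2$ we obtain *every term of $I_N$ that does not tend to zero*. In all the remaining cases we obtain the first correction to the leading power, with its coefficient.

## 2 A hint from histograms

Suppose that a bin contains $m$ Poisson counts and that its log-intensity $x$ has a flat prior. The posterior is $e^{mx-e^x}/\Gamma(m)$. Its entropy is $\ln\Gamma(m)+m-m\Psi(m)$, where $\Psi$ is the digamma function. A Gaussian approximation based on the local curvature $e^x$ predicts the entropy

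$$\tfrac12\ln(2\pi e)-\tfrac12\mathbb E x=\tfrac12\ln(2\pi e)-\tfrac12\Psi(m).$$

By Stirling's formula, this prediction is too large by $1/(12m)+O(m^{-2})$.

With $K$ equally filled bins the discrepancies add up to about $K^2/(12N)$, which is negligible for fixed $K$. A smoothness prior, however, behaves roughly like a histogram with $K\sim N^\nu$ bins. We should then expect a correction of order $N^{2\nu-1}$, which survives at $\nu=1/2$ and diverges for larger $\nu$. This argument is only a guide, and the proofs below do not use it.

## 3 The setting

Let $\mathcal X$ be a compact metric space with a Borel probability measure $\mu$ of full support. Integrals over $\mathcal X$ are taken with respect to $\mu$. Let $\psi$ be a centered Gaussian random element of $C(\mathcal X)$, and put

$$Q=e^\psi\Big/\int e^\psi .$$

Given $Q$, the samples $X_1,X_2,\dots$ are independent with density $Q$. Past and future are conditionally independent given $Q$, and the infinite future determines $Q$. The information that $N$ samples carry about all later ones is therefore

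$$I_N=I(Q;X_1,\dots,X_N)=N\,\mathbb E\!\int Q\ln Q-\int p\ln p\,d\mu^N,\qquad p(x_1,\dots,x_N)=\mathbb E\prod_i Q(x_i).\tag{1}$$

This is also the subextensive entropy $S_1(N)$ of BNT.

We use some standard facts about Gaussian measures (Bogachev 1998). There is an almost surely uniformly convergent expansion $\psi=\sum_a\alpha_a\phi_a$, finite or infinite, with independent standard Gaussian coefficients. The vector $\phi(x)=(\phi_a(x))$ is bounded in $\ell^2$. The oscillation $\omega=\max\psi-\min\psi$ has all exponential moments. By Doob's maximal inequality so does $\omega_*$, the supremum of the oscillations of the partial sums. Note that $e^{-\omega}\le Q\le e^{\omega}$.

With $\phi_Q=\phi-\int Q\phi$, define

$$H_Q=1+N\int Q\,\phi_Q\phi_Q^{\mathsf T},\qquad G_Q(x,y)=\phi_Q(x)^{\mathsf T}H_Q^{-1}\phi_Q(y).$$

Thus $H_Q$ is the prior precision plus the Fisher information of the sample, and $G_Q$ is the corresponding covariance of $\ln Q$. Since a variance is a minimum of mean squares,

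$$Q\le cQ'\quad\Longrightarrow\quad H_Q\le cH_{Q'}.\tag{2}$$

Our expansion involves three numbers:

$$M_N=\tfrac12\mathbb E\ln\det H_Q,\qquad \Theta_N=N^2\,\mathbb E\iint Q(x)Q(y)\,G_Q(x,y)^3,\qquad v_N=\sup_x G_1(x,x).$$

The determinant is a Fredholm determinant, and $G_1$ is $G_Q$ for the uniform density $Q\equiv1$. Throughout, the prior is fixed as $N\to\infty$, constants $C$ may depend on it, and $a\sim b$ means $a/b\to1$.

## 4 Learning with a Gaussian prior

### 4.1 The entropy of a nearly Gaussian distribution

We first need a version of the calculation in Section 2 whose error bound does not involve the dimension.

Let $\pi=e^{-\Phi}dx$ be a probability distribution on $\mathbb R^K$ with $\Phi$ smooth. Assume that $H=\nabla^2\Phi$ is positive definite and that $H$, $H^{-1}$ and $T=\nabla^3\Phi$ are bounded. The sizes of these bounds will not enter the estimate. Write $S(\pi)$ for the differential entropy and put

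$$\mathcal D(\pi)=\tfrac K2\ln(2\pi e)-\tfrac12\mathbb E_\pi\ln\det H-S(\pi).$$

This quantity is invariant under affine changes of coordinates. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_B$ for that norm in a basis orthonormal for the quadratic form $B$.

**Lemma.** *Let $B$ be a constant positive definite matrix, $T_0$ a constant symmetric 3-tensor, and $\tau\ge|T_0|_B$. Suppose that a measurable function $\rho(x)\ge1$ satisfies*

$$\rho^{-1}B\le H\le\rho B,\qquad |T-T_0|_B\le(\rho-1)\tau,$$

*and that $\eta=\mathbb E_\pi\rho^7-1$ is finite. Then $\mathcal D(\pi)\ge0$ and*

$$\Big|\mathcal D(\pi)-\tfrac1{12}|T_0|_B^2\Big|\le\tfrac13\tau^2(\eta+\sqrt\eta).\tag{3}$$

The lemma does not require $|T_0|_B$ to be small. This matters because $|T_0|_B$ will diverge in some of our applications.

*Proof.* Choose coordinates with $B=1$, and let $\Gamma=H^{-1}$. We first estimate

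$$\beta(\pi)=\operatorname{tr}\big(\mathbb E\,\Gamma-\operatorname{Cov}\pi\big),$$

and then express $\mathcal D$ as an integral of such quantities.

*Two variance bounds.* For a vector field $z$ put $\nabla^*z=z\cdot\nabla\Phi-\operatorname{div}z$. Integration by parts gives

$$\mathbb E[f\,\nabla^*z]=\mathbb E[\nabla f\cdot z],\qquad \mathbb E(\nabla^*z)^2=\mathbb E\big[z^{\mathsf T}Hz+\operatorname{tr}\big((\nabla z)^2\big)\big].$$

Consequently, for smooth bounded $z$ with bounded derivative,

$$\operatorname{Var}f\ge\mathbb E\big[2\nabla f\cdot z-z^{\mathsf T}Hz-|\nabla z|^2\big].\tag{4}$$

The functions $\nabla^*\nabla u$ with $u\in C_c^\infty$ are dense in the mean zero subspace of $L^2(\pi)$ (Cordero-Erausquin, Fradelizi and Maurey 2004). Hence the supremum of the right side of (4) over $z=\nabla u$ equals $\operatorname{Var}f$.

For a constant matrix $\Lambda$ we have $\mathbb E[\Lambda\nabla\Phi\cdot\nabla u]=\mathbb E\langle\Lambda,\nabla^2u\rangle$. Subtract and add this term in (4), and maximize pointwise over $\nabla u$ and $\nabla^2u$ separately. The result is

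$$\operatorname{Var}f\le\mathbb E\big[(\nabla f-\Lambda\nabla\Phi)^{\mathsf T}\,\Gamma\,(\nabla f-\Lambda\nabla\Phi)\big]+|\Lambda|^2.\tag{5}$$

For $\Lambda=0$ this is the inequality of Brascamp and Lieb (1976). In particular $\beta\ge0$.

Since $\partial_c\Gamma=-\Gamma(\partial_cH)\Gamma$, the hypotheses give

$$|\nabla\Gamma+T_0|\le\rho^2|T-T_0|+(\rho^2-1)|T_0|\le(\rho^3-1)\tau.\tag{6}$$

*Upper bound on $\beta$.* Let $\bar H=\mathbb EH$. In (4) take $f=x_a$, let $z$ be the $a$th column of $\frac12(\Gamma+\bar H^{-1})$, and sum over $a$. This gives

$$\beta\le\tfrac14\operatorname{tr}(\mathbb E\Gamma-\bar H^{-1})+\tfrac14\mathbb E|\nabla\Gamma|^2.$$

The operator norm of $\bar H^{-1}$ is at most $\mathbb E\rho$. Applying the Brascamp–Lieb inequality to each entry of $\Gamma$ and $H$, we find

$$\operatorname{tr}(\mathbb E\Gamma-\bar H^{-1})=-\mathbb E\operatorname{tr}\big[(\Gamma-\mathbb E\Gamma)(H-\bar H)\bar H^{-1}\big]\le\tfrac12\mathbb E\big[\rho|\nabla\Gamma|^2\big]+\tfrac12(\mathbb E\rho)^2\,\mathbb E\big[\rho|T|^2\big].$$

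By (6) and the hypotheses,

$$\rho|\nabla\Gamma|^2\le|T_0|^2+(\rho^7-1)\tau^2,\qquad \rho|T|^2\le|T_0|^2+(\rho^3-1)\tau^2 .$$

As $(\mathbb E\rho)^2\,\mathbb E\rho^3\le\mathbb E\rho^7$, it follows that $\beta\le\frac12(|T_0|^2+\eta\tau^2)$.

*Lower bound on $\beta$.* In (5) take $f=x_a$ and $\Lambda_{bc}=-\frac12(T_0)_{abc}$. Summing over $a$ and integrating the cross term by parts gives

$$\beta\ge-\langle T_0,\mathbb E\nabla\Gamma\rangle-\tfrac14|T_0|^2-\tfrac14\sum_{a,b}\mathbb E\Big[\rho\Big(\sum_c(T_0)_{abc}\,\partial_c\Phi\Big)^2\Big].$$

By (6) the first term is at least $|T_0|^2-\eta\tau^2$. For the last term, let $u$ be a constant vector and $Y=u\cdot\nabla\Phi$. Integration by parts gives $\mathbb EY^2=\mathbb E\,u^{\mathsf T}Hu$ and $\mathbb EY^4=3\mathbb E[Y^2u^{\mathsf T}Hu]$. The second identity implies $\|Y^2\|_2\le3|u|^2\|\rho\|_2$. Therefore

$$\mathbb E[\rho Y^2]\le|u|^2\big(\mathbb E\rho+3\|\rho-1\|_2\|\rho\|_2\big)\le|u|^2(1+4\eta+3\sqrt\eta).$$

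Together with the upper bound, this proves

$$\big|\beta(\pi)-\tfrac12|T_0|^2\big|\le2\tau^2(\eta+\sqrt\eta).\tag{7}$$

*From variances to entropy.* Let $X$ have law $\pi$, let $Z$ be an independent standard Gaussian vector, and let $\pi_t$ be the law of $X$ given $\sqrt t\,X+Z$. Its potential has Hessian $H+t$ and third derivative $T$. The identity of Guo, Shamai and Verdú (2005) states that

$$\frac d{dt}I(X;\sqrt t\,X+Z)=\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}\pi_t .$$

Also $\frac d{dt}\ln\det(H+t)=\operatorname{tr}(H+t)^{-1}$. Hence

$$\mathcal D(\pi)-\mathbb E\mathcal D(\pi_t)=\tfrac12\int_0^t\mathbb E\beta(\pi_u)\,du .$$

After centering $\pi_t$ at its mode and scaling by $\sqrt t$, its Hessian lies between $1$ and $1+C/t$. Since $K$ is fixed, dominated convergence shows that $\mathcal D(\pi_t)\to0$, uniformly in the observation. Thus

$$\mathcal D(\pi)=\tfrac12\int_0^\infty\mathbb E\beta(\pi_t)\,dt\ \ge0.\tag{8}$$

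In the coordinates $\sqrt{1+t}\,x$, the law $\pi_t$ satisfies our hypotheses with the same $\rho$, and with $T_0$ and $\tau$ multiplied by $(1+t)^{-3/2}$. This scaling multiplies $\beta$ by $1+t$. The value of $\eta$ under $\pi_t$ has mean $\eta$, so (7) and Jensen's inequality give

$$\big|(1+t)^4\,\mathbb E\beta(\pi_t)-\tfrac12|T_0|^2\big|\le2\tau^2(\eta+\sqrt\eta).$$

Inserting this in (8) proves (3). ∎

### 4.2 Finitely or infinitely many parameters

In our learning problem the Hessian of the log posterior depends on the parameters but not on the samples. The lemma therefore applies with no separate treatment of sampling fluctuations.

**Theorem 1.** *For every prior in the setting of Section 3, $I_N\ge M_N$ and $0\le\Theta_N\le CNv_N^2$ for all $N$. As $N\to\infty$,*

$$I_N=M_N+\tfrac1{12}\Theta_N+o(Nv_N^2).\tag{9}$$

*In particular, $I_N-M_N\to0$ whenever $v_N=o(N^{-1/2})$.*

*Proof.* First keep only $K$ terms of the series for $\psi$. Until we remove this truncation, all quantities except $v_N$ and $\omega_*$ refer to the truncated model. Up to a constant, the posterior $\pi$ of $\alpha\in\mathbb R^K$ has potential

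$$\tfrac12|\alpha|^2-\sum_i\psi(X_i)+N\ln\int e^\psi .$$

Its Hessian is $H_Q$ and its third derivative is $T_Q=N\int Q\,\phi_Q^{\otimes3}$. Both are bounded, and $H_Q\ge1$. Since $I_N=\frac K2\ln(2\pi e)-\mathbb ES(\pi)$,

$$I_N-M_N=\mathbb E\mathcal D(\pi)\ge0 .$$

Let $Q'$ be a draw from the posterior, with oscillation $\omega'$. We apply the lemma, conditionally on the samples and on $Q'$, with $B=H_{Q'}$ and $T_0=T_{Q'}$. The unconditional law of $Q'$ is the prior, so $\mathbb E|T_0|_B^2=\Theta_N$.

*Checking the hypotheses.* Put $f=B^{-1/2}\phi_{Q'}$. For every $u\in\mathbb R^K$, by (2),

$$|u\cdot\phi_{Q'}(x)|^2\le4\sup_y\Big|u\cdot\Big(\phi(y)-\int\phi\Big)\Big|^2\le4v_N\,u^{\mathsf T}H_1u\le4e^{\omega'}v_N\,u^{\mathsf T}Bu .$$

So $|f(x)|^2\le\sigma^2$, where $\sigma^2=4e^{\omega'}v_N$. Set $\tau=\sqrt N\sigma^2$.

Since $N\int Q'ff^{\mathsf T}\le1$, every bounded function $m$ satisfies

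$$N\Big|\int Q'mf\Big|^2\le\int Q'm^2.\tag{10}$$

Replacing $m$ by $mf_af_b$ and summing over $a,b$ gives

$$\Big|N\int Q'm\,f^{\otimes3}\Big|\le\tau\|m\|_\infty.\tag{11}$$

The case $m=1$ shows that $|T_0|_B\le\tau$, and hence that $\Theta_N\le CNv_N^2$.

Now let $\delta=\|\ln(Q/Q')\|_\infty$, $m=Q/Q'-1$ and $\bar f=\int Qf=\int Q'mf$. In a $B$-orthonormal basis,

$$T_Q-T_{Q'}=N\int Q'm\,f^{\otimes3}-3N\operatorname{Sym}\big(\bar f\otimes\operatorname{Cov}_Qf\big)-N\bar f^{\otimes3}.$$

We have $\|m\|_\infty\le e^\delta-1$, and (10) gives $|\bar f|\le(e^\delta-1)/\sqrt N$. Both $|\operatorname{Cov}_Qf|$ and $|\bar f|^2$ are at most $\sigma^2$. With (11), these bounds yield

$$|T_Q-T_{Q'}|_B\le5(e^\delta-1)\tau\le(e^{5\delta}-1)\tau .$$

In view of (2), the lemma applies with $\rho=e^{5\delta}$. Averaging (3) and using the Cauchy–Schwarz inequality, we obtain

$$\big|I_N-M_N-\tfrac1{12}\Theta_N\big|\le CNv_N^2(\epsilon_N+\sqrt{\epsilon_N}),\qquad\epsilon_N^2=\mathbb E(e^{35\delta}-1)^2.\tag{12}$$

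Here $Q,Q'$ are conditionally independent posterior draws, and $C$ depends only on the law of $\omega_*$.

*Removing the truncation.* Fix $N$ and let $K\to\infty$. The truncated densities converge uniformly, almost surely, and lie between $e^{-\omega_*}$ and $e^{\omega_*}$. So $I_N$ converges by (1) and dominated convergence.

The operator $H_Q-1$ converges in trace norm and $T_Q$ converges in Euclidean norm, both with deterministic bounds. So $M_N$ and $\Theta_N$ converge.

Relative to the product of two priors, the pair of posterior draws has density $\int p(x|\alpha)\,p(x|\alpha')/p(x)\,d\mu^N(x)$. This density converges almost surely and is bounded by $C_Ne^{N(\omega_*+\omega_*')}$, while $\delta\le\omega_*+\omega'_*$. So $\epsilon_N$ converges too. Hence (12), $I_N\ge M_N$ and $0\le\Theta_N\le CNv_N^2$ hold in the full model.

*Letting $N$ grow.* The infinite sample determines $\ln Q$. Martingale convergence in the separable Banach space $C(\mathcal X)$ therefore gives

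$$\mathbb E\delta\le2\,\mathbb E\big\|\ln Q-\mathbb E[\ln Q\mid X_1,\dots,X_N]\big\|_\infty\to0 .$$

Since $\delta\le\omega+\omega'$, its exponential moments are bounded uniformly in $N$. Thus $\epsilon_N\to0$. ∎

Suppose that there are only $K$ basis functions and that they are linearly independent modulo constants. Then $v_N=O(1/N)$ and

$$M_N=\tfrac K2\ln N+\tfrac12\mathbb E\ln\det\operatorname{Cov}_Q\phi+O(1/N).$$

So (9) contains the logarithmic law and the Clarke–Barron constant for these models, and its own error is $o(1/N)$.

### 4.3 Smoothness priors

Take $\mathcal X=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure. Fix real numbers $s>d/2$ and $l>0$, and let $A=l(-\Delta)^s$, with eigenvalues $A_k=l|2\pi k|^{2s}$. Let $\psi$ have zero spatial mean and covariance $A^{-1}$ on the nonconstant modes. This field is stationary and continuous.

For $d=s=1$ this is the prior of BNT with periodic boundary conditions. Indeed, their normalizing delta function integrates to one over the constant mode. A circle of length $L$ is covered by replacing $l$ with $l/L$.

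Put $\nu=d/(2s)$ and $n=N/l$. Let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball, and let $\zeta(w)=\sum_{k\in\mathbb Z^d\setminus0}|2\pi k|^{-2w}$, continued analytically. On $\mathbb R^d$ define

$$g(z)=\int\frac{e^{ip\cdot z}}{1+|p|^{2s}}\frac{dp}{(2\pi)^d},\qquad m_2=\int|z|^2g(z)^2dz,\qquad D_s(z)=\int\frac{2(1-\cos p\cdot z)}{|p|^{2s}}\frac{dp}{(2\pi)^d}.$$

The last function is needed only for $s<d/2+1$, where it is a positive multiple of $|z|^{2s-d}$. Note that $\int g^3>0$, because $g$ has a positive Fourier transform.

**Theorem 2.** *For these periodic priors, as $N\to\infty$,*

$$I_N-M_N\sim\frac1{12\,l}\Big(\int g^3\Big)\,n^{2\nu-1}\,\mathbb E\!\int Q^{2\nu-1}.\tag{13}$$

*Thus $I_N-M_N$ tends to zero for $s>d$, to a positive constant for $s=d$, and to infinity for $s<d$. Moreover,*

$$I_N=\frac{\pi c_d}{2\sin\pi\nu}\,n^\nu\,\mathbb E\!\int Q^\nu-\frac12\ln n+\frac s2\zeta'(0)+R_N,\tag{14}$$

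*where*

$$R_N\sim\begin{cases}\dfrac1l\Big(\dfrac1{12}\displaystyle\int g^3+\dfrac18\int g^2D_s\Big)\,n^{2\nu-1}\,\mathbb E\!\int Q^{2\nu-1},& s<\frac d2+1,\\[3mm]\dfrac{c_d\,m_2}{16\,s\,l}\,n^{\nu-1/s}\ln n\;\mathbb E\!\displaystyle\int Q^{\nu-1/s},& s=\frac d2+1,\\[3mm]\dfrac{m_2}{8d}\,n^{\nu-1/s}\,\mathbb E\!\displaystyle\int Q^{\nu-1/s}\,|\nabla\ln Q|^2,& s>\frac d2+1.\end{cases}\tag{15}$$

The proof occupies the rest of Section 4. We begin by magnifying space to the scale $h=n^{-1/(2s)}$ that the data can resolve, assuming $h\le1/2$.

Let $\mathbb T_h$ be the torus of side $1/h$, identified with a centered cube, and write $|z|$ for distance from the origin. Put $Q_h(z)=Q(hz)$ and $q=Q(0)$. In these coordinates $A+NQ$ becomes $N(P+Q_h)$, with $P=(-\Delta)^s$.

On $\mathbb R^d$ the kernel of $(P+u)^{-1}$ is $g_u(z)=u^{\nu-1}g(u^{1/(2s)}z)$. On $\mathbb T_h$ it is the periodization $g_u^h$. Because $2s>d\ge1$, the function $(1+|p|^{2s})^{-1}$ has integrable derivatives through order $d+1$, so $|g(z)|\le C(1+|z|)^{-d-1}$.

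Summing over periods shows that $g_u^h(z)\to g_u(z)$ as $h\to0$, locally uniformly in $u>0$. It also shows that, for $e^{-\omega}\le u\le e^\omega$ and $t\ge0$,

$$|g^h_{u+t}(z)|\le Ce^{C\omega}\,b_t(z),\qquad b_t(z)=(1+t)^{\nu-1}\big(1+(1+t)^{1/(2s)}|z|\big)^{-d-1}.\tag{16}$$

### 4.4 The cubic term

Give the Sobolev space of order $s$ the squared norm $\langle f,(A+NQ)f\rangle$. The constant function $1$ has squared norm $N$. Its orthogonal complement is $\{f:\int Qf=0\}$, whose reproducing kernel is $G_Q$. Therefore

$$G_Q(x,y)=(A+NQ)^{-1}(x,y)-1/N .$$

Let $r_h=(P+Q_h)^{-1}(\cdot,0)$. Stationarity and rescaling give

$$\Theta_N=\frac{h^{-2d}}N\,\mathbb E\Big[q\int_{\mathbb T_h}Q_h\,(r_h-h^d)^3\Big].\tag{17}$$

By the resolvent identity,

$$r_h-g_q^h=-(P+Q_h)^{-1}\big[(Q_h-q)g_q^h\big].$$

The function in brackets tends to zero in $L^2$, by (16) and the continuity of $Q$. We also have

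$$P+Q_h\ge e^{-\omega}(P+1),\qquad \|f\|_\infty^2\le g_1^h(0)\,\langle f,(P+1)f\rangle .$$

So $(P+Q_h)^{-1}$ maps $L^2$ into $L^2\cap L^\infty$ with norm at most $Ce^\omega$, and $\|r_h-g_q^h\|_3\to0$. The constant $h^d$ has $L^3$ norm $h^{2d/3}$, which also tends to zero.

The random variable in (17) therefore converges almost surely to $q^2\int g_q^3=q^{2\nu-1}\int g^3$. The same estimates bound it by $Ce^{C\omega}$, so its mean converges too.

Finally, $h^{-2d}/N=n^{2\nu-1}/l$ and $v_N=\sum_{k\ne0}(A_k+N)^{-1}=O(N^{\nu-1})$. The error in Theorem 1 is thus $o(N^{2\nu-1})$, and (13) follows.

### 4.5 The determinant

Typical fields have only finitely many derivatives, and the example of BNT has none. We therefore use an exact identity in place of the usual gradient expansion.

*Constant densities.* Let $A_+$ be $A$ with its zero eigenvalue replaced by $1$. For a positive continuous function $V$ put

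$$\mathcal L[V]=\ln\det\big(A_+^{-1/2}(A+V)A_+^{-1/2}\big).$$

Taking the Schur complement of the constant mode gives

$$\mathcal L[NQ]=\ln N+\ln\det H_Q.\tag{18}$$

For a constant $V=\lambda$ the value is $\ell(\lambda)=\ln\lambda+\sum_{k\ne0}\ln(1+\lambda/A_k)$. By Mellin inversion,

$$\ell(\lambda)=\ln\lambda+\frac1{2\pi i}\int_{\operatorname{Re}w=c}\frac{\pi}{w\sin\pi w}\Big(\frac\lambda l\Big)^w\zeta(sw)\,dw,\qquad\nu<c<1 .$$

The Epstein zeta function $\zeta$ has a single pole, at $d/2$, with residue $dc_d/2$. It satisfies $\zeta(0)=-1$ and grows polynomially in vertical strips. Moving the contour to $\operatorname{Re}w=-\theta$, for any $0<\theta<1$, gives

$$\ell(\lambda)=\frac{\pi c_d}{\sin\pi\nu}\Big(\frac\lambda l\Big)^\nu+\ln l+s\zeta'(0)+O(\lambda^{-\theta}),\tag{19}$$

uniformly for $\lambda>0$.

*An identity for varying densities.* Let $\gamma_\lambda$ be the convolution kernel of $(A+\lambda)^{-1}$, and let $\mathcal R_t=(A+V+t)^{-1}$. Both $\mathcal L[V+t]$ and $\int\ell(V(x)+t)\,dx$ lie between $\ell(t)$ and $\ell(t+\max V)$. Since $\ell'(t)\to0$, their difference vanishes as $t\to\infty$. Differentiating that difference in $t$ gives

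$$\mathcal L[V]-\int\ell(V(x))\,dx=\int_0^\infty\!\!\int\big[\gamma_{V(x)+t}(0)-\mathcal R_t(x,x)\big]\,dx\,dt .$$

For fixed $x,t$ write $\gamma=\gamma_{V(x)+t}(\cdot-x)$ and $W=V-V(x)$. Two applications of the resolvent identity show that the bracket equals

$$\langle\gamma,W\gamma\rangle-\langle W\gamma,\mathcal R_tW\gamma\rangle .$$

Both terms are absolutely integrable, since $\|\gamma_\lambda\|_2^2=O(\lambda^{\nu-2})$ at infinity. Symmetrizing the first term in its two spatial variables, we obtain

$$\mathcal L[V]-\int\ell(V)=J_1-J_2,\tag{20}$$

$$J_1=\frac12\iint\big(V(y)-V(x)\big)\int_{V(x)}^{V(y)}\gamma_\lambda(y-x)^2\,d\lambda\,dx\,dy,\qquad J_2=\int_0^\infty\!\!\int\langle W\gamma,\mathcal R_tW\gamma\rangle\,dx\,dt .$$

Each term is nonnegative and contains two increments of $V$. From now on $V=NQ$.

*Increments of the field.* In the three cases of (15), let $\kappa^2$ be $h^{2s-d}$, $h^2\ln(1/h)$ and $h^2$, respectively. Put $\chi_h(z)=(\psi(hz)-\psi(0))/\kappa$. Then

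$$\mathbb E\chi_h(z)^2=\kappa^{-2}\sum_{k\ne0}\frac{2(1-\cos2\pi hk\cdot z)}{l\,|2\pi k|^{2s}}\le C(1+|z|)^2.\tag{21}$$

In the first case this is a Riemann sum with limit $D_s(z)/l$. In the second case, expanding the cosine for $|k|\le1/h$ gives the limit $c_d|z|^2/l$. The expansion error and the higher modes contribute only $O(h^2/\kappa^2)$.

In both of these cases any fixed finite set of modes contributes $O(h/\kappa)\to0$ to $\chi_h$, while $q$ is a limit in probability of functions of finitely many modes. The limiting Gaussian field is therefore independent of $q$. In the third case $\psi$ is continuously differentiable and $\chi_h(z)\to z\cdot\nabla\psi(0)$.

Thus $(q,\chi_h)$ always converges to a pair $(q,\chi)$ in finite dimensional distributions, with

$$\mathbb E[\chi(y)\chi(z)\mid q]=\tfrac12\big(D(y)+D(z)-D(y-z)\big).\tag{22}$$

In the three cases, respectively,

$$D(z)=D_s(z)/l,\qquad D(z)=c_d|z|^2/l,\qquad D(z)=\mathbb E\big[(z\cdot\nabla\psi(0))^2\mid q\big].\tag{23}$$

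Since $Q_h=qe^{\kappa\chi_h}$, the field $\xi_h=(Q_h-q)/\kappa$ converges, jointly with $q$, to $q\chi$. Also $|\xi_h|\le e^\omega|\chi_h|$. By (21), the $L^p(\mathbb P)$ norm of $\xi_h(z)$ is at most $C_p(1+|z|)$ for every finite $p$.

*The limit of $J_1$.* Stationarity and rescaling give

$$\frac{h^d}{\kappa^2}\,\mathbb EJ_1=\frac12\int_{\mathbb T_h}\mathbb E\Big[\xi_h(z)^2\int_0^1g^h_{q+r(Q_h(z)-q)}(z)^2\,dr\Big]dz .$$

By (16), the random integrand has $L^2(\mathbb P)$ norm at most $C(1+|z|)^{-2d}$. Uniform integrability and dominated convergence give

$$\frac{h^d}{\kappa^2}\,\mathbb EJ_1\to\frac12\,\mathbb E\Big[q^2\int g_q^2D\Big].\tag{24}$$

*The limit of $J_2$.* With $w_t=\xi_h\,g^h_{q+t}$, the same rescaling gives

$$\frac{h^d}{\kappa^2}\,\mathbb EJ_2=\int_0^\infty\mathbb E\big\langle w_t,(P+Q_h+t)^{-1}w_t\big\rangle\,dt .$$

The integrand is at most $C(1+t)^{-1}\int(1+|z|)^2b_t^2\le C(1+t)^{\nu-3}$. We may therefore take the limit at fixed $t$.

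By (16) and Minkowski's inequality, both $w_t(z)$ and $(g^h_{q+t}*w_t)(z)$ have $L^p(\mathbb P)$ norms at most $C_{p,t}(1+|z|)^{-d}$. This bound is square integrable in $z$. Replacing $Q_h$ by $q$ in the resolvent changes the inner product by at most

$$e^\omega\,\|w_t\|_2\,\big\|(Q_h-q)\,(g^h_{q+t}*w_t)\big\|_2 .$$

The mean of this expression tends to zero by Hölder's inequality and dominated convergence, since the moments of $Q_h(z)-q$ are uniformly bounded and tend to zero at each $z$.

What remains is $\mathbb E\iint w_t(y)\,g^h_{q+t}(y-z)\,w_t(z)\,dy\,dz$. By Young's inequality, the region where $|y|$ or $|z|$ exceeds a large radius contributes little, uniformly in $h$. On bounded regions we use convergence in law and the moment bounds. With (22), the limit is

$$\mathbb E\Big[q^2\iint g_{q+t}(y)\,g_{q+t}(y-z)\,g_{q+t}(z)\,\frac{D(y)+D(z)-D(y-z)}2\,dy\,dz\Big].$$

The three integrals converge absolutely, and a change of variables shows that they are equal. The limit is thus $\frac12\mathbb E\big[q^2\int D\,g_{q+t}\,(g_{q+t}*g_{q+t})\big]$. Since $g_u*g_u=-\partial_ug_u$, integration over $t$ yields

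$$\frac{h^d}{\kappa^2}\,\mathbb EJ_2\to\frac14\,\mathbb E\Big[q^2\int g_q^2D\Big].\tag{25}$$

*Collecting terms.* Equations (18)–(20), (24) and (25) give (14) with

$$R_N=(I_N-M_N)+\Big(\frac18+o(1)\Big)\frac{\kappa^2}{h^d}\,\mathbb E\Big[q^2\int g_q^2D\Big]+O(N^{-\theta}).$$

Choose $1/(2s)<\theta<1$. The last term is then $o(h)$, and hence $o(\kappa^2/h^d)$.

The function $D$ is homogeneous of degree $j=\min(2s-d,2)$, so

$$q^2\int g_q^2D=q^{(d-j)/(2s)}\int g^2D .$$

By (13), $I_N-M_N$ has order $h^{2s-2d}$. This equals $\kappa^2/h^d$ in the first case and is of smaller order in the other two. Substituting (23), and using stationarity and the radial symmetry of $g$, gives (15). This completes the proof of Theorem 2. ∎

## 5 The divergent part as a measure of complexity

### 5.1 One and two dimensions

On the circle, $c_1=1/\pi$ and $\zeta'(0)=0$. For every $s>1$ we have $R_N\to0$, so

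$$I_N=\frac{(N/l)^{1/(2s)}}{2\sin(\pi/2s)}\;\mathbb E\!\int Q^{1/(2s)}-\frac12\ln\frac Nl+o(1).$$

For $s=1$ we have $g(z)=\frac12e^{-|z|}$ and $D_1(z)=|z|$, so $\int g^3=\frac1{12}$ and $\int g^2D_1=\frac18$. Therefore

$$I_N=\frac12\sqrt{\frac Nl}\;\mathbb E\!\int\sqrt Q-\frac12\ln\frac Nl+\frac1l\Big(\frac1{144}+\frac1{64}\Big)+o(1).$$

The first term agrees with the prediction of BNT. The logarithm is the only other divergence, so these two terms give the complexity of the periodic model in their sense. The constant is $13/(576\,l)$. The part $1/(64\,l)$ comes from the roughness of the field. The part $1/(144\,l)$ comes from the skewness of the posterior and is missed by the determinant.

On the two dimensional torus, $c_2=1/(4\pi)$, and Plancherel's identity gives $m_2=s/(6\pi)$. For $s>2$ we have $\mathbb E\int|\nabla\psi|^2=\zeta(s-1)/l$, so

$$I_N=\frac{(N/l)^{1/s}}{8\sin(\pi/s)}\;\mathbb E\!\int Q^{1/s}-\frac12\ln\frac Nl+\frac s2\zeta'(0)+\frac{s\,\zeta(s-1)}{96\pi l}+o(1).$$

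For $s=2$, which is the thin plate penalty,

$$I_N=\frac18\sqrt{\frac Nl}\;\mathbb E\!\int\sqrt Q+\Big(\frac1{384\pi^2l}-\frac12+o(1)\Big)\ln N .$$

In regular parametric models the coefficient of $\ln N$ counts parameters. Here it varies continuously with the stiffness and can have either sign.

### 5.2 Connections with earlier work

For finitely many parameters, the expansion through the constant term is given by Clarke and Barron (1990, 1994), and Balasubramanian (1997) developed higher corrections to the Bayesian evidence. The condition $K^2\ll N$ suggested by Section 2 is familiar from Laplace expansions in growing dimension (Katsevich 2024). Theorem 1 concerns a fixed prior of possibly infinite dimension, and it still identifies the correction in (13) when that correction diverges.

For Gaussian process regression with Gaussian noise, the information is exactly a log-determinant. Its growth has been studied by Seeger, Kakade and Foster (2008) and by Janz, Akhavan and Tsybakov (2026). Gaussian priors on log-densities go back to Leonard (1978), and van der Vaart and van Zanten (2008) proved posterior convergence rates for them. The fluctuation determinant was evaluated heuristically by Bialek, Callan and Strong (1996); see also Nemenman and Bialek (2002). We know of no earlier rigorous calculation of $I_N$ beyond leading order for these smoothness priors.

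Several ingredients of the proof are borrowed. The inequality $\mathcal D\ge0$ is the inverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner (2012). What our lemma adds is a dimension-free, two-sided estimate of its deficit. The factor $1/12$ also multiplies squared skewness in Edgeworth expansions of entropy (Comon 1994).

Equations (4) and (5) are variational forms of the covariance representation of Helffer and Sjöstrand (1994). Conditioning on a Gaussian observation is a form of stochastic localization (Eldan 2013), and Nakamura and Tsuji (2024) combined heat flow with the Brascamp–Lieb inequality in a related problem. Functional inequalities have been used to bound Bayesian mutual information by Aras et al. (2019) and by Doumbouya, Vidard and Zahm (2026). For smooth potentials, gradient corrections like the third case of (15) are classical (Vassilevich 2003).

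## 6 Discussion

For the periodic priors studied here, two thresholds organize the corrections to the power law. The threshold $s=d$ decides whether posterior skewness leaves a nonvanishing contribution. The threshold $s=d/2+1$ decides whether $R_N$ is governed by fluctuations at the resolution limit or by the gradient of the density.

Some questions remain. For $s<d$, for $d\ge3$, and at $d=s=2$, further divergent terms may be hidden in the error of (15). When $s\ge d$, Equation (13) shows that all such terms belong to the determinant. When $s<d$, the histogram picture suggests a sequence of corrections of order $N^{\nu-j(1-\nu)}$, of which we have established only the first. Theorem 1 also applies on domains with boundary, but we have not evaluated the boundary terms. Finally, our proof depends on a log-concave posterior, so priors that also average over the stiffness $l$ will need an additional argument.

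## 7 References

Aras, E., Lee, K.-Y., Pananjady, A., & Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

Artstein-Avidan, S., Klartag, B., Schütt, C., & Werner, E. (2012). Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.* **262**, 4181–4204.

Balasubramanian, V. (1997). Statistical inference, Occam's razor, and statistical mechanics on the space of probability distributions. *Neural Comp.* **9**, 349–368.

Bialek, W., Callan, C. G., & Strong, S. P. (1996). Field theories for learning probability distributions. *Phys. Rev. Lett.* **77**, 4693–4697.

Bialek, W., Nemenman, I., & Tishby, N. (2001). Predictability, complexity and learning. *Neural Comp.* **13**, 2409–2463. arXiv:physics/0007070.

Bogachev, V. I. (1998). *Gaussian Measures* (American Mathematical Society, Providence).

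Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–389.

Clarke, B. S., & Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory* **36**, 453–471.

Clarke, B. S., & Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41**, 37–60.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* **36**, 287–314.

Cordero-Erausquin, D., Fradelizi, M., & Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214**, 410–427.

Doumbouya, M., Vidard, A., & Zahm, O. (2026). Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282.

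Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569.

Guo, D., Shamai, S., & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51**, 1261–1282.

Haussler, D., & Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

Helffer, B., & Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* **74**, 349–409.

Janz, D., Akhavan, A., & Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Leonard, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. B* **40**, 113–146.

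Nakamura, S., & Tsuji, H. (2024). The functional volume product under heat flow. arXiv:2401.00427.

Nemenman, I., & Bialek, W. (2002). Occam factors and model independent Bayesian learning of continuous distributions. *Phys. Rev. E* **65**, 026137.

Seeger, M. W., Kakade, S. M., & Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory* **54**, 2376–2382.

van der Vaart, A. W., & van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36**, 1435–1463.

Vassilevich, D. V. (2003). Heat kernel expansion: user's manual. *Phys. Rep.* **388**, 279–360.
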